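# A Short Proof of the Corank-One Zero Gap Theorem for Robust Attitude Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed, Kerrigan and Jaimoukha approximated a robust attitude estimation problem by a non-convex quadratic program and relaxed this to a semidefinite program. Their main theorem assumes that the constraint matrix at a minimizer of the relaxation has a one-dimensional null space. It states that the relaxation then has no gap and that the unit null vector solves the approximate problem. This paper gives a short, self-contained proof. If there were a gap, a weighted average of the minimizer and one explicit point would be feasible and cheaper than the minimizer. Feasibility follows from a one-line identity. The proof needs no duality theorem, eigenvalue derivative, Schur complement or case analysis of the multipliers. An example shows that the null space assumption cannot be dropped.

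**Index Terms**

Attitude estimation, robustness, semidefinite relaxation, relaxation gap, quadratic forms

## I. Introduction

The attitude of a satellite or aircraft can be estimated by comparing directions measured on board with the same directions predicted by a model. The weighted least squares form of this task is the Wahba problem [1], which becomes a $4\times4$ eigenvalue problem when the rotation is written as a quaternion [2]. To account for sensor and model errors, Ahmed, Kerrigan and Jaimoukha [3] let each vector range over a box. They approximated the resulting min-max problem by a regularized quadratic program and proposed a semidefinite relaxation (SDR) of it. Their main result [3, Theorem 3] is that the SDR solves the approximate problem exactly when its optimal constraint matrix has a one-dimensional null space.

The proof in [3] perturbs the multipliers one at a time, using two preparatory lemmas and an analysis of signs. A related null space analysis for binary quadratic programs appears in [4]. The theorem can also be deduced from general theory. One route is semidefinite strong duality with complementary slackness [5]; see [6], [7] for corank-one exactness criteria for quadratic programs. Another is the derivative of a simple eigenvalue [8], or Danskin's theorem [9]. These deductions are brief, but the essential step then lies in the theorem being quoted.

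In this paper, we prove the theorem of [3] under the same assumption, without quoting any such result. Apart from the basic properties of semidefinite matrices, we use only the fact that a large multiple of a positive definite form dominates any given quadratic form. The idea of contradicting optimality by a perturbation comes from [3]. The matrix inequality we establish is a special case of the lemma of Finsler [10] and Debreu [11], and we obtain it by the classical splitting used to diagonalize a quadratic form. The contribution is a choice of comparison point for which this splitting settles the whole theorem in one step.

*Notation:* For a vector $x$, $|x|$ and $\operatorname{sgn}x$ are taken entrywise, with $\operatorname{sgn}0=0$. Vector inequalities are also entrywise. The norms $\|x\|_1$, $\|x\|_2$ and $\|x\|_\infty$ are the usual ones, and a unit vector has $\|x\|_2=1$. The vector of ones is $e$, and $e_j$ is the $j$th standard basis vector of $\mathbb R^3$. For a symmetric matrix $A$, $A\succeq0$ means positive semidefinite, $\|A\|$ is the spectral norm and $\mathscr N(A)$ is the null space. Equation and theorem numbers from [3] refer to the accepted manuscript.

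## II. Robust Problem Description

For $i=1,\dots,n$, let $b_i,r_i\in\mathbb R^3$ be the body and reference vectors, $w_i$ their weight, and $\gamma_{bi},\gamma_{ri}$ their uncertainty bounds. Let $\eta$ be the regularization parameter. A unit quaternion $q\in\mathbb R^4$ determines a rotation matrix $C(q)$, each entry of which is a quadratic form in $q$ with a traceless matrix. Define the symmetric matrix $K_r$ by

$$
q^TK_rq=\sum_{i=1}^n w_i\,b_i^TC(q)r_i+\eta q_4^2 .
$$

Let $p(q)\in\mathbb R^{6n}$ stack the weighted residuals $w_i\gamma_{bi}(b_i-C(q)r_i)$ and $w_i\gamma_{ri}(r_i-C(q)^Tb_i)$. Its entries have the form

$$
p_l(q)=c_l-q^TA_lq,\qquad l=1,\dots,6n, \tag{1}
$$

with $c_l\in\mathbb R$ and $A_l$ symmetric. Sections III and IV use nothing else about these data, so they hold for any vector $c$ and any symmetric $K_r,A_1,\dots,A_{6n}$.

The approximate robust problem [3, (21)] is

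$$
\begin{aligned}
\max_{q,u}\quad & q^TK_rq-u^Te\\
\text{subject to}\quad & q^Tq=1,\quad -u\le p(q)\le u .
\end{aligned} \tag{2}
$$

For fixed $q$, the unique best choice is $u=|p(q)|$. Hence (2) amounts to maximizing

$$
f(q):=q^TK_rq-\|p(q)\|_1
$$

over unit vectors.

## III. The Semidefinite Relaxation

The SDR [3, (23)] has a free variable $\mu_1$ and multipliers $\mu_{2l}\in[0,1]$, $l=1,\dots,6n$. Writing $s_l:=2\mu_{2l}-1$ and $\mu:=(\mu_1,s)$, it reads

$$
\begin{aligned}
\min_{\mu}\quad & J(\mu):=\mu_1-c^Ts\\
\text{subject to}\quad & \|s\|_\infty\le1,\\
& \mathscr L(\mu):=\mu_1I_4-K_r-\sum_{l=1}^{6n}s_lA_l\succeq0 .
\end{aligned} \tag{3}
$$

Here $\mathscr L$ is the matrix called $\mathscr L_{1,1}$ in [3]. Both $J$ and $\mathscr L$ are affine in $\mu$.

Substituting (1) shows that for every $\mu$, feasible or not, and every unit vector $q$,

$$
J(\mu)-f(q)=q^T\mathscr L(\mu)q+\big[\,\|p(q)\|_1-s^Tp(q)\,\big]. \tag{4}
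$$

Indeed, both sides equal $\mu_1-c^Ts-q^TK_rq+\|p(q)\|_1$. The bracket is non-negative when $\|s\|_\infty\le1$, and it is zero when $s=\operatorname{sgn}p(q)$.

## IV. Recovering the Robust Quaternion

### A. Relaxation Gap

The following is [3, Theorem 3], with uniqueness of the solution made explicit. The assumption is the case $h=1$ of that paper.

**Theorem 1.** *Let $\mu^*$ be a minimizer of (3) and put $L:=\mathscr L(\mu^*)$. Suppose that $\mathscr N(L)$ is spanned by a unit vector $\tilde q$. Then $f(\tilde q)=J(\mu^*)$, and $f(q)<J(\mu^*)$ for every unit vector $q\ne\pm\tilde q$. Thus (2) and (3) have the same optimal value, and the solutions of (2) are exactly $q=\pm\tilde q$, $u=|p(\tilde q)|$.*

*Proof:* By (4), $f(q)\le J(\mu^*)-q^TLq$ for every unit vector $q$. This gives the strict inequality for $q\neq\pm\tilde q$, and also $f(\tilde q)\le J(\mu^*)$.

Suppose that $f(\tilde q)<J(\mu^*)$. Let $\nu:=(\nu_1,\operatorname{sgn}p(\tilde q))$, with $\nu_1$ chosen so that $f(\tilde q)<J(\nu)<J(\mu^*)$, and put $M:=\mathscr L(\nu)$. By (4),

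$$
\tilde q^TM\tilde q=J(\nu)-f(\tilde q)>0 .
$$

So $H:=\{v:\tilde q^TMv=0\}$ is a hyperplane that does not contain $\tilde q$. The form $v^TLv$ is therefore positive definite on $H$, and there is a $k>0$ with $v^T(kL+M)v\ge0$ for all $v\in H$.

Every $x\in\mathbb R^4$ can be written as $a\tilde q+v$ with $a\in\mathbb R$ and $v\in H$. Since $L\tilde q=0$ and $\tilde q^TMv=0$, there is no cross term:

$$
x^T(kL+M)x=a^2\,\tilde q^TM\tilde q+v^T(kL+M)v\ \ge\ 0 . \tag{5}
$$

The average $(k\mu^*+\nu)/(k+1)$ thus has constraint matrix $(kL+M)/(k+1)\succeq0$. It also satisfies $\|s\|_\infty\le1$, because $\mu^*$ and $\nu$ do. It is therefore feasible for (3), and its cost is less than $J(\mu^*)$, a contradiction. ∎

**Remark 1.** The weight can be given explicitly. If $\lambda>0$ is the least value of $v^TLv$ over unit vectors in $H$, take $k=\|M\|/\lambda$.

**Remark 2.** Setting $\mu=\mu^*=(\mu_1^*,s^*)$ and $q=\tilde q$ in (4) now shows that the bracket vanishes. Hence $s_l^*=\operatorname{sgn}p_l(\tilde q)$ whenever $p_l(\tilde q)\neq0$. These are the sign conditions that [3] establishes individually on the way to the theorem.

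### B. Comparison with Other Proofs

The proof in [3] has four stages:

1. It shows that every optimal constraint matrix is singular.
2. It rules out certain perturbations that preserve the cost, using a spectral decomposition and a Schur complement.
3. It applies this to each multiplier in two sign cases.
4. It constructs $u$ in three further cases.

Three choices remove these stages. Giving $\nu$ a strictly lower cost makes the singularity lemma unnecessary. Splitting along $H$, rather than along the orthogonal complement of $\tilde q$, makes the off-diagonal block zero, so there is no Schur complement to estimate. Moving all multipliers together towards $\operatorname{sgn}p(\tilde q)$ makes the gap itself appear in $\tilde q^TM\tilde q$, so there are no cases.

A proof by duality derives the dual of (3), checks strict feasibility, and invokes strong duality with attainment, which rests on a separation theorem [5]. This yields an optimal $X\succeq0$ with $\operatorname{tr}X=1$ and $\operatorname{tr}(LX)=0$. A rank argument as in [6] then gives $X=\tilde q\tilde q^T$. The proof above needs neither the second program nor the existence of its solution.

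A proof by eigenvalue optimization eliminates $\mu_1$ and minimizes $\lambda_{\max}(K_r+\sum_l s_lA_l)-c^Ts$ over the box. It applies the first-order optimality condition after showing that the gradient at $s^*$ is $-p(\tilde q)$ [8], [9]. The usual justifications of this gradient follow the eigenvector as $s$ varies, through the implicit function theorem or a convergent subsequence. The proof above uses only the fixed vector $\tilde q$ and two fixed matrices, and identity (5) takes the place of the limiting argument.

## V. An Example

The null space assumption cannot be dropped from Theorem 1. Take $n=4$, with $(b_i,r_i)$ running over the pairs $(\pm e_3,e_1)$ and $(\pm e_3,e_2)$. Let all weights be $1$, let all uncertainty bounds be $\gamma>0$, and let $\eta>0$. The terms $b_i^TC(q)r_i$ cancel in pairs, so $q^TK_rq=\eta q_4^2$.

For a unit vector $q$, write $C=C(q)$. Using $|1-t|+|1+t|=2$ for $|t|\le1$, we get

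$$
\|p(q)\|_1=\gamma\big(8+2\|Ce_1\|_1+2\|Ce_2\|_1+4|C_{33}|\big)\ge12\gamma ,
$$

because the columns of $C$ are unit vectors. Hence $f(q)\le\eta-12\gamma$.

The matrices $A_l$ are traceless, so every feasible point of (3) satisfies $0\le\operatorname{tr}\mathscr L(\mu)=4\mu_1-\eta$. Since $\|c\|_1=8\gamma$, this gives $J(\mu)\ge\eta/4-8\gamma$.

The gap is therefore at least $4\gamma-3\eta/4$. For the values $\gamma=0.3$ and $\eta=0.5$ used in [3], this bound is $0.825$. The measurements here are deliberately contradictory, so the example says nothing about the gap for realistic data.

## VI. Conclusion

The zero gap theorem of [3] was proved from the two identities (4) and (5). When the optimal constraint matrix has a one-dimensional null space, any gap would allow the cost of the SDR to be lowered by averaging its minimizer with a point built from the signs of the residuals. Without this assumption the gap can be positive. As in [3], the result concerns the approximate problem (2), not the original min-max problem.
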